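\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\VCSP}{\mathrm{VCSP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\DeclareMathOperator*{\Av}{Av}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\title{Replica symmetry breaking and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
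We prove that replica symmetry breaking at zero temperature implies
NP-hardness. Fix a finite set of rational clauses on a finite spin space,
with hard constraints allowed. Place them on arbitrary hypergraphs, with
i.i.d.\ positive weights that have a lower semicontinuous density and a
finite mean. Suppose that, with nonvanishing probability, an excitation of
bounded energy changes a positive fraction of the clause values. Then
minimizing sums of these clauses is NP-hard in the worst case. Without hard
constraints we obtain a dichotomy: either the problem is in P and all its
models are replica symmetric, or it is NP-hard and has a sparse model that
breaks replica symmetry. At positive temperature, for Ising spins, we show
that the free energy is NP-hard to approximate if some sequence of instances
satisfies the Ghirlanda--Guerra identities for spins with a nontrivial
overlap distribution.
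\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Since the replica method was first applied to combinatorial optimization
\cite{FA,MPV}, it has been asked whether replica symmetry breaking is the
physical counterpart of NP-hardness. The early examples suggested that it
is: matching is easy and replica symmetric, while graph partitioning is hard
and glassy. The question came back with the study of random satisfiability
\cite{MZKST}, and with the M\'ezard--Parisi theory of diluted models
\cite{MP1,MPzero}.

For a single random ensemble no such correspondence holds. The mean field
traveling salesman problem is solved by the replica symmetric ansatz
\cite{Wastlund}, and random linear equations have a glassy solution space
although Gaussian elimination solves them \cite{RT}. Worst-case complexity,
however, is a property of a set of allowed interactions and not of one
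ensemble. It is natural to ask about replica symmetry at the same level.
Which sets of interactions are able to break it?

The structure of the broken phase is now understood. The M\'ezard--Parisi
formula was proved by Panchenko \cite{PMP}, and by a different method in
\cite{OAI}. It was then shown in \cite{PFdS} that the underlying ansatz holds
in great generality after a small perturbation. These results do not say
when the hierarchy of states is nontrivial. The proof in \cite{PMP} adds a
diluted random energy model, whose role is to make every clause available.
This suggests a converse: a model that breaks replica symmetry by itself
should already be able to express arbitrary constraints.

The purpose of this paper is to prove that this is so. We work with valued
constraint satisfaction problems, a class that contains max-cut, max-$K$-sat,
coloring, independent sets and the ground state problem for any fixed finite
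list of rational interactions. At zero temperature we show that replica
symmetry breaking, on any sequence of hypergraphs, forces the problem to be
NP-hard. No perturbation is added, and no convexity or mean field structure
is assumed. For clauses with finite values we also prove the converse, so
that the sets of clauses that can break replica symmetry are exactly those
on the hard side of the Thapper--\v{Z}ivn\'y dichotomy \cite{TZ}. At positive
temperature we derive hardness for Ising spins from the Ghirlanda--Guerra
identities, which there are a hypothesis.

The main step is arithmetic. A problem that is not NP-hard has cyclic
operations of all large prime arities that combine low-lying configurations
into a low-lying configuration. An approximate form of reproducibility turns
these operations into polynomial equations for the cavity law of a clause.
Reducing the equations modulo primes shows that the mean value of the clause
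lies near a fixed finite set. This is incompatible with replica symmetry
breaking, under which that mean responds gradually to the weight of the
clause. Section \ref{sec:outline} gives a fuller outline.

\paragraph{Some related work.}
The closest results on the replica symmetric side concern the random field
Ising ferromagnet, treated through the FKG inequality by Krzakala,
Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} and by Chatterjee
\cite{Chatterjee}. In our argument polymorphisms take the place of
correlation inequalities. The action of polymorphisms on product measures
was studied by Kun and Szegedy \cite{KS} and by Brown-Cohen and Raghavendra
\cite{BR}, who related it to decay of correlations. We use the algebraic
classification of valued constraint problems \cite{BK,KO,KKR,KTZ,TZ} as
stated in Theorem \ref{thm:known}.

Phase coexistence was turned into NP-hardness for antiferromagnetic systems
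by Sly \cite{Sly}, Sly and Sun \cite{SS}, and Galanis, \v{S}tefankovi\v{c} and
Vigoda \cite{GSV}. The last step of Section \ref{sec:positive} is their
reduction. The overlap gap property \cite{Gamarnik} gives a different link
between glassiness and computation: it rules out restricted classes of
algorithms on random inputs. Our conclusions apply to all algorithms, but
only in the worst case.

\section{Models and main results}\label{sec:models}

\subsection{The models}
Let $\Omega$ be a finite set. A \emph{clause} is a function
$\theta:\Omega^K\to\mathbb Q\cup\{+\infty\}$, and a \emph{language} $\Gamma$
is a finite set of clauses, possibly of different arities. The value
$+\infty$ represents a hard constraint. If it does not occur, $\Gamma$ is
\emph{finite-valued}. A \emph{Hamiltonian over $\Gamma$} is a finite sum
\[
 H(\sigma)=\sum_b w_b\theta_b(\sigma),\qquad \sigma\in\Omega^N,\quad w_b>0,
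\]
where each $\theta_b(\sigma)$ has the form
$\theta(\sigma_{i_1},\ldots,\sigma_{i_K})$ with $\theta\in\Gamma$. It is
\emph{feasible} if $\min H<\infty$. The problem $\VCSP(\Gamma)$ is to compute
$\min H$, given $H$ with rational weights.

Fix a law on $(0,\infty)$ with a lower semicontinuous density and a finite
mean. A \emph{model of size $M$} over $\Gamma$ is a feasible Hamiltonian
\begin{equation}\label{eq:model}
 H_J(\sigma)=H_0(\sigma)+\sum_{a=1}^M J_a\theta_a(\sigma),
\end{equation}
where the $J_a$ are independent with this law, and $H_0$ is a deterministic
Hamiltonian over $\Gamma$, possibly zero. The positions of the clauses are
arbitrary. Our bounds are uniform in them, so they may also be chosen at
random, independently of $J$. For example, the diluted $K$-spin model with
Gaussian couplings has $\Gamma=\{\pm\sigma_1\cdots\sigma_K\}$ and
half-Gaussian weights. Weighted random $K$-sat and the Edwards--Anderson
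model are of the same form.

The function $J\mapsto\min H_J$ is concave and piecewise linear. Wherever it
is differentiable, hence almost surely, all ground states give clause $a$
the same value $\theta_a^*$. For $\delta>0$, the cost of a macroscopic
excitation is
\begin{equation}\label{eq:gap}
 \Delta_\delta=\min\bigl\{H_J(\sigma)-\min H_J\ :\
       \#\{a\le M:\theta_a(\sigma)\ne\theta_a^*\}\ge\delta M\bigr\},
\end{equation}
with $\min\emptyset=\infty$.

\begin{definition}\label{def:RS}
A sequence of models with $M\to\infty$ is replica symmetric if
$\Delta_\delta\to\infty$ in probability for every $\delta>0$. Otherwise it
breaks replica symmetry.
\end{definition}

This is the usual meaning of the term at zero temperature: there are
macroscopically different states whose energies differ by $O(1)$
\cite{MPzero,KM}. Distance is measured through clause values, as in the link
overlap, so a global symmetry does not count as an excitation. One cannot ask
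for $\Delta_\delta$ to be of order $M$, as in Aldous's asymptotic essential
uniqueness \cite{Aldous}. A single spin with $M/2$ fields of each sign
already has $\Delta_1$ of order $\sqrt M$ when the weights have a finite
variance.

\subsection{Zero temperature}
Our main results are the following two theorems.

\begin{theorem}[Replica symmetry breaking implies hardness]\label{thm:main}
Let $\Gamma$ be any language. If some sequence of models over $\Gamma$ breaks
replica symmetry, then $\VCSP(\Gamma)$ is NP-hard.
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For a finite-valued language $\Gamma$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\VCSP(\Gamma)$ is solvable in polynomial time, and every sequence
of models over $\Gamma$ with $M\to\infty$ is replica symmetric.
\item[(b)] $\VCSP(\Gamma)$ is NP-hard, and there are $\delta,C>0$ and models
over $\Gamma$ with $H_0=0$, $M\to\infty$ and $M=O(N)$ such that
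$\Prob(\Delta_\delta\le C)\ge1/7$.
\end{enumerate}
\end{theorem}

Thus, if $\mathrm P\ne\mathrm{NP}$, a finite-valued language can break replica
symmetry if and only if it is NP-hard. Some restriction is needed for the
converse, since the weights have no effect when all clauses take values in
$\{0,\infty\}$. This is also why linear equations are not a counterexample.
Once they may be violated at a finite cost, the problem becomes NP-hard.

\subsection{Positive temperature}\label{sec:positivestatement}
In this subsection $\Omega=\{-1,+1\}$, and $\Gamma$ is a finite set of
real-valued clauses into which the inverse temperature has been absorbed.
Hamiltonians have unit weights, with repetitions allowed. The Gibbs measure
is proportional to $e^{-H}$, and $Z(H)=\sum_\sigma e^{-H(\sigma)}$.

Write $\mu_p$ for the law on $\Omega$ with mean $p$. A random probability
measure $G$ on functions $m:[0,1]\to[-1,1]$ is the \emph{asymptotic Gibbs
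measure} of a sequence of random Hamiltonians with $N\to\infty$ if, for every
$k$, the Gibbs marginal of $k$ uniformly chosen distinct spins converges in
distribution to
\begin{equation}\label{eq:marginal}
 \int\mu_{m(v_1)}\otimes\cdots\otimes\mu_{m(v_k)}\,G(dm),
\end{equation}
where the $v_i$ are independent and uniform on $[0,1]$. Replicas $m^\ell$
are sampled independently from $G$. They have spins with laws
$\mu_{m^\ell(v_i)}$ and overlaps
$R_{\ell,\ell'}=\int m^\ell(v)m^{\ell'}(v)\,dv$. With $\langle\cdot\rangle$
the average over replicas, the Ghirlanda--Guerra identities for spins are
\begin{equation}\label{eq:GG}
 n\,\E\langle f\psi(R_{1,n+1})\rangle
 =\E\langle f\rangle\,\E\langle\psi(R_{1,2})\rangle
   +\sum_{\ell=2}^n\E\langle f\psi(R_{1,\ell})\rangle .
\end{equation}
Here $n\ge2$, $\psi$ is bounded and measurable, and $f$ is any bounded
measurable function of the spins of replicas $1,\ldots,n$; see
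\cite[Section 3]{PMP}. These identities are part of the M\'ezard--Parisi
ansatz, at any number of levels \cite{PFdS}.

\begin{theorem}[Hardness of the free energy]\label{thm:positive}
Suppose that some sequence of random Hamiltonians over $\Gamma$ has an
asymptotic Gibbs measure that satisfies \eqref{eq:GG}, and that the law of
$R_{1,2}$ is not a point mass. Then there is $c>0$ such that it is NP-hard to
approximate $\log Z(H)$ within $cN$, for Hamiltonians $H$ over $\Gamma$ on
$N$ spins.
\end{theorem}

In this theorem \eqref{eq:GG} is assumed for Hamiltonians built from $\Gamma$
alone. The standard perturbation that enforces \eqref{eq:GG} uses other
clauses, and we do not verify the hypothesis for any particular diluted
model. Theorems \ref{thm:main} and \ref{thm:dichotomy} need no such
hypothesis.

\section{Polymorphisms and the complexity dichotomy}\label{sec:algebra}

\subsection{Cyclic languages}
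An operation $f:\Omega^n\to\Omega$ acts on $n$ configurations site by site.
It is \emph{cyclic} if $f(s_1,\ldots,s_n)=f(s_2,\ldots,s_n,s_1)$. A
\emph{fractional polymorphism} of $\Gamma$ is a probability measure $\omega$
on $n$-ary operations such that
\[
 \sum_{f\in\supp\omega}\omega(f)\,\theta\bigl(f(x^1,\ldots,x^n)\bigr)
      \le\frac1n\sum_{\ell=1}^n\theta(x^\ell)
\]
for all $\theta\in\Gamma$ and all arguments $x^\ell$. The same inequality then
holds for every Hamiltonian. Call $f$ \emph{admissible} if there is a constant
$C_f$ such that
\begin{equation}\label{eq:admissible}
 H\bigl(f(\sigma^1,\ldots,\sigma^n)\bigr)-\min H
      \le C_f\max_{\ell\le n}\bigl(H(\sigma^\ell)-\min H\bigr)
\end{equation}
for every feasible $H$ over $\Gamma$. Every $f\in\supp\omega$ is admissible,
with $C_f=1/\omega(f)$.

If a unary fractional polymorphism has a nonbijective map $e$ in its support,
restrict all clauses to $e(\Omega)$. By \eqref{eq:admissible}, this does not
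change the minimum of any Hamiltonian. Repeating the step, we reach a set
$\Omega_0\subseteq\Omega$ on which all unary fractional polymorphisms are
supported on bijections. The restriction $\Gamma_0$ of $\Gamma$ to $\Omega_0$
is a \emph{core} of $\Gamma$, and we fix one. The composition
$e_0:\Omega\to\Omega_0$ of the maps used is admissible. Let $\Gamma_c$ be the
language on $\Omega_0$ obtained from $\Gamma_0$ by fixing any set of arguments
of a clause to constants.

We call $\Gamma$ \emph{cyclic} if, for every prime $n>|\Omega_0|$, some
$n$-ary fractional polymorphism of $\Gamma_0$ has a cyclic operation in its
support. Composing with $e_0$ shows that a cyclic language has an admissible
cyclic operation on $\Omega$ of every large prime arity. We use the following
known results.

\begin{theorem}[Classification of languages]\label{thm:known}
Let $\Gamma$ be a language.
\begin{enumerate}
\item[(a)] If $\Gamma$ is not cyclic, then $\VCSP(\Gamma)$ is NP-hard.
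\item[(b)] If $\Gamma$ is cyclic, then $\VCSP(\Gamma)$ is solvable in
polynomial time.
\item[(c)] If $\Gamma$ is finite-valued and not cyclic, there are two elements
of $\Omega_0$, denoted $0$ and $1$, and a Hamiltonian $H$ over $\Gamma_c$ with
rational weights such that $h(x,x')=\min_zH(x,x',z)$ is minimized exactly at
$(0,1)$ and $(1,0)$.
\end{enumerate}
\end{theorem}

Part (a) is due to Kozik and Ochremiak \cite{KO} and rests on the cyclic term
theorem of Barto and Kozik \cite{BK}; see also \cite{KKR}. Part (b) combines
\cite{KKR} with the theorem of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. For
(c), Thapper and \v{Z}ivn\'y \cite{TZ} show that a finite-valued core with no
such $h$ has a binary symmetric fractional polymorphism. By \cite{KTZ} it then
has symmetric fractional polymorphisms of all arities, so it is cyclic.

\subsection{The two sides of the dichotomy}
We will prove the next two statements, which do not involve computation.

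\begin{theorem}[Cyclic languages are replica symmetric]\label{thm:RS}
Let $\Gamma$ be cyclic. For all $\delta,C,\varepsilon>0$ there is $M_0$ such
that $\Prob(\Delta_\delta\le C)\le\varepsilon$ for every model over $\Gamma$ of
size $M\ge M_0$.
\end{theorem}

\begin{theorem}[A glassy model]\label{thm:RSB}
Let $\Gamma$ be finite-valued and not cyclic. There are $\delta,C>0$ and models
over $\Gamma$ with $H_0=0$, $M\to\infty$ and $M=O(N)$ such that
$\Prob(\Delta_\delta\le C)\ge1/7$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dichotomy}]
A language that breaks replica symmetry is not cyclic, by Theorem
\ref{thm:RS}, so it is NP-hard by Theorem \ref{thm:known}(a). For finite-valued
$\Gamma$, the three theorems above give alternative (a) of Theorem
\ref{thm:dichotomy} when $\Gamma$ is cyclic, and alternative (b) otherwise.
The statements about $\Delta_\delta$ in the two alternatives exclude each
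other.
\end{proof}

Multiplying all clauses by a common denominator changes neither the
polymorphisms nor the conclusions. Until Section \ref{sec:positive}, we
therefore assume that all finite clause values are integers in $[-R,R]$.

\section{Outline of the proof}\label{sec:outline}

\paragraph{What the M\'ezard--Parisi ansatz predicts.}
Consider a one-step solution at zero temperature with Parisi parameter
$\zeta$. Reproducibility says that the local configurations seen by clause $a$
in different states are independent, with a law $\pi_a$. As a function of the
weight $t=J_a$, this law is tilted by $e^{-\zeta t\theta}$ in the simplest
case of frozen states. The mean $y_a(t)$ of the clause therefore decreases
continuously, and strictly so if the states disagree on $a$.

Suppose that $f$ is admissible. Applying it to $n$ states gives another state
of bounded energy. This state should have the same statistics as the others,
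so $f$ should preserve the mean of $\theta$ when its arguments are independent
with law $\pi_a(t)$. Section \ref{sec:arithmetic} shows that cyclic operations
of all large prime arities can do this for only finitely many values of the
mean. That contradicts the continuous decrease of $y_a$.

\paragraph{Removing the ansatz.}
The ansatz is not available for an arbitrary unperturbed model, but a small
part of it suffices. In Section \ref{sec:cavity} we produce replicas by
resampling the weights in a random set $A$ of clauses. These replicas are
exactly conditionally independent, and their excess energy is $O(|A|)$. For a
suitable size of $A$, their law at a clause of a much larger set $B$ depends
on the weights in $B$ essentially only through the weight of that clause. A
shift of the weights in $B$ that is too small to detect then shows that
admissible operations preserve the mean.

It follows that $y_a$ is close to a step function. In Section \ref{sec:gap}
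we deduce that a bounded number of typical weights can be moved by a fixed
amount without changing the ground state. A macroscopic excitation of bounded
energy would make this impossible. Sections \ref{sec:glassy} and
\ref{sec:positive} prove Theorems \ref{thm:RSB} and \ref{thm:positive}, and
can be read independently.

\section{Means preserved by cyclic operations}\label{sec:arithmetic}

Let $D$ be a finite set and $\theta:D\to\mathbb Z$. For $f:D^n\to D$ and
$p\in\mathbb C^D$, define
\begin{equation}\label{eq:polys}
 y(p)=\sum_{s\in D}\theta(s)p_s,\qquad
 g_f(p)=\sum_{x\in D^n}\theta(f(x))\,p_{x_1}\cdots p_{x_n}.
\end{equation}
For a probability vector $p$, these are the means of $\theta$ before and after
applying $f$ to independent samples.

\begin{lemma}[Finitely many preserved means]\label{lem:frobenius}
For every prime $n\ge n_0$, let $f_n:D^n\to D$ be cyclic, and let
$d_n(s)=f_n(s,\ldots,s)$. Then $y$ takes finitely many values on
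\[
 V=\{p\in\mathbb C^D:\ g_{f_n}(p)=g_{d_n}(p)=y(p)
                 \text{ for all primes }n\ge n_0\}.
\]
\end{lemma}

\begin{proof}
The set $V$ is algebraic. By Chevalley's theorem, $y(V)$ is a constructible
subset of $\mathbb C$, so it is finite or has finite complement. In the second
case there are $p\in V$ and $k\in\mathbb Z$ with $y(p)=k+i$, where $i^2=-1$.
Let $\mathcal R=\mathbb Z[p_s:s\in D]\subseteq\mathbb C$. This ring contains
$i$.

Let $n\ge n_0$ be prime. The cyclic shift of $D^n$ fixes the constant tuples,
and all its other orbits have size $n$. The summand of $g_{f_n}$ is constant
on each orbit. Together with Fermat's little theorem, this gives, modulo
$n\mathcal R$,
\[
 y(p)=g_{f_n}(p)\equiv\sum_{s\in D}\theta(d_n(s))\,p_s^n
     \equiv\Bigl(\sum_{s\in D}\theta(d_n(s))\,p_s\Bigr)^n
     =g_{d_n}(p)^n=y(p)^n .
\]
If $n\equiv3\pmod4$, then $(k+i)^n\equiv k-i$. Hence $2i\in n\mathcal R$, so
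$2\in n\mathcal R$, and $1\in n\mathcal R$ because $n$ is odd. Thus infinitely
many primes are invertible in $\mathcal R$.

This is impossible in a finitely generated subring of $\mathbb C$. Indeed, by
the Nullstellensatz, the quotient of $\mathbb Q[p_s:s\in D]$ by a maximal
ideal is a number field. Choose an integer $q\ge1$ such that the images of all
$qp_s$ are algebraic integers. If $1/n\in\mathcal R$, then $q^j/n$ is an
algebraic integer for some $j$, so $n$ divides $q$.
\end{proof}

For example, let $D=\{0,1\}$ and $\theta(s)=s$. Among probability vectors,
conjunctions preserve the means $0$ and $1$. Majorities and parities of odd
arity preserve $0$, $1/2$ and $1$.

Now let $\Gamma$ be cyclic, let $\theta\in\Gamma$ have arity $K$, and set
$D=\{x\in\Omega^K:\theta(x)<\infty\}$. Applying \eqref{eq:admissible} to
$H=\theta$ shows that an admissible operation maps $D^n$ into $D$.

\begin{proposition}[Approximately preserved means]\label{prop:quantized}
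There are a finite set $Y\subset\mathbb R$ and a finite family $\cF$ of
admissible operations with the following property. For every $\kappa>0$ there
is $c(\kappa)>0$ such that every probability vector $p$ on $D$ with
$\dist(y(p),Y)\ge\kappa$ satisfies
\[
 \sum_{f\in\cF}\bigl(g_f(p)-y(p)\bigr)^2\ge c(\kappa).
\]
\end{proposition}

\begin{proof}
Take admissible cyclic operations $f_n$ for all large primes $n$. Their
diagonals $d_n$ are admissible too. By the Hilbert basis theorem, finitely many
of the equations in Lemma \ref{lem:frobenius} already define $V$. Let $\cF$
consist of the corresponding operations, and let $Y=y(V)\cap\mathbb R$. The
displayed sum is continuous and positive on the compact set of probability
vectors with $\dist(y(p),Y)\ge\kappa$.
\end{proof}

\section{The cavity law of a clause}\label{sec:cavity}

\subsection{Reduction to uniform weights}\label{sec:reduction}
It suffices to prove Theorem \ref{thm:RS} when the weights are uniform on
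$(0,1)$ and all $M$ random clauses are copies of one $\theta\in\Gamma$.

To see this, note that a lower semicontinuous density is, almost everywhere,
an increasing limit of nonnegative step functions. It is therefore a countable
mixture of uniform densities on intervals. Sample an interval for each clause,
and then its weight. Choose finitely many intervals of total probability at
least $1-\delta/4$. With probability tending to one, at most $\delta M/2$
clauses use other intervals. Divide the remaining clauses into classes by
their interval and their type in $\Gamma$. The number $q$ of classes does not
depend on $M$.

An excitation that changes $\delta M$ clauses changes at least
$\delta M/(2q)$ clauses in one class. Consider any class of at least this size,
with interval $(u,u+l)$. Condition on all the intervals and on the weights
outside the class. Absorb the clauses outside the class, and the terms
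$u\theta_a$ inside it, into $H_0$, and divide by $l$. The result is a model of
the special form, in which the excitation gives
$\Delta_{\delta/(2q)}\le C/l$. A union bound over the classes completes the
reduction.

We keep this special form through Section \ref{sec:gap}. Let $\sigma(J)$ be
the first minimizer of $H_J$ in a fixed ordering of $\Omega^N$, and let
$x_a(J)\in D$ be the tuple of its spins in clause $a$.

\begin{lemma}[Varying one weight]\label{lem:oneweight}
Fix all weights except $J_a=t$. Then $\theta(x_a)$ is nonincreasing in $t$.
Outside a finite set, $x_a$ is a step function of $t$ with fewer than $|D|$
jumps.
\end{lemma}

\begin{proof}
The function $t\mapsto\min H_J$ is a minimum of affine functions with slopes
in $\theta(D)$, so it is concave with at most $|D|$ linear pieces. The value
$\theta(x_a)$ is a supergradient at $t$, which gives monotonicity. A
configuration that is optimal at an interior point of a piece is optimal on the
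whole piece. Hence the set of minimizers is constant on the interior of each
piece.
\end{proof}

\subsection{Approximate reproducibility at two scales}
Let $A$ and $B$ be uniformly random disjoint sets of clauses, independent of
$J$, with
\[
 |A|=T,\qquad |B|=T^8 .
\]
Let $\cG$ be the sigma-algebra generated by $A$, $B$ and the weights outside
$A\cup B$. For $a\in B$, define two laws on $D$:
\[
 p_a=\Prob\bigl(x_a\in\cdot\mid\cG,(J_b)_{b\in B}\bigr),\qquad
 \pi_a(t)=\Prob\bigl(x_a\in\cdot\mid\cG,\ J_a=t\bigr).
\]
The first integrates the weights in $A$. The second also integrates the weights
in $B\setminus\{a\}$, and is defined in this way for every $t\in(0,1)$. We call
$\pi_a$ the \emph{cavity law}. By Lemma \ref{lem:oneweight},
\begin{equation}\label{eq:BV}
 \int_0^{1-h}\|\pi_a(t+h)-\pi_a(t)\|_1\,dt\le2|D|h,
\end{equation}
and $y_a(t)=y(\pi_a(t))$ is nonincreasing with values in $[-R,R]$. We write
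$\Av$ for the average over $a\in B$.

Fix an integer $k\ge2$, and put $T_0=k$ and $T_{j+1}=T_j+T_j^8-1$. The next
lemma is an increment argument of the kind used in the pinning lemma
\cite{MontanariPin}.

\begin{lemma}[Choice of scales]\label{lem:scales}
For every model with $M>T_k$ there is $T\in\{T_0,\ldots,T_{k-1}\}$ such that
\begin{equation}\label{eq:plateau}
 \E\Av\|p_a-\pi_a(J_a)\|_2^2\le\frac1k .
\end{equation}
\end{lemma}

\begin{proof}
Choose a uniform clause $a$ and a uniform set $S$ of $T$ other clauses, and let
\[
 Q(T)=\E\bigl\|\Prob\bigl(x_a\in\cdot\mid a,S,(J_b)_{b\notin S}\bigr)
          \bigr\|_2^2\in[0,1].
\]
If $a$ is uniform in $B$, then $A$ and $(A\cup B)\setminus\{a\}$ are nested sets
of this kind, of sizes $T$ and $T+T^8-1$. By orthogonality of martingale
increments, the left side of \eqref{eq:plateau} at $T=T_j$ equals
$Q(T_j)-Q(T_{j+1})$. These $k$ differences have sum at most one.
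\end{proof}

We fix this $T$. From now on, $o(1)$ denotes a quantity that tends to zero as
$k\to\infty$, uniformly over all models with $M>T_k$.

\subsection{Admissible operations preserve the mean}
The following estimate compares the ground state before and after a small
shift of the disorder. This idea goes back to Aizenman and Wehr \cite{AW} and
underlies stochastic stability \cite{AC}.

\begin{proposition}[Equations for the cavity law]\label{prop:equations}
For every admissible operation $f$,
\begin{equation}\label{eq:equations}
 \E\Av\int_0^1\bigl(g_f(\pi_a(t))-y_a(t)\bigr)^2\,dt=o(1).
\end{equation}
\end{proposition}

\begin{proof}
Write $\psi_a(t)=g_f(\pi_a(t))-y_a(t)$, so that $|\psi_a|\le2R$. Fix $L$. For
$a\in B$, let $u_a:[0,1]\to\mathbb R$ be $\cG$-measurable $L$-Lipschitz
functions that vanish at $0$ and $1$. We first show that, uniformly in these
functions,
\begin{equation}\label{eq:tested}
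 \E\Av\int_0^1u_a(t)\psi_a(t)\,dt\le o(1).
\end{equation}

\emph{Replicas.}
Let $n$ be the arity of $f$. Obtain $J^1,\ldots,J^n$ from $J$ by resampling
the weights in $A$ independently $n$ times, and put
\[
 z=f\bigl(\sigma(J^1),\ldots,\sigma(J^n)\bigr).
\]
On feasible configurations $|H_J-H_{J^\ell}|\le RT$. Each $\sigma(J^\ell)$ is
therefore within $2RT$ of the minimum of $H_J$, and \eqref{eq:admissible} gives
\begin{equation}\label{eq:zenergy}
 H_J(z)\le\min H_J+2C_fRT .
\end{equation}
Given $\cG$ and the weights in $B$, the tuples $x_a(J^1),\ldots,x_a(J^n)$ are
independent with law $p_a$. The conditional mean of $\theta_a(z)$ is thus
$g_f(p_a)$. Since $g_f$ is Lipschitz on probability vectors,
\eqref{eq:plateau} yields
\begin{equation}\label{eq:left}
 \E\Av u_a(J_a)\theta_a(z)=\E\Av\int_0^1u_a(t)g_f(\pi_a(t))\,dt+o(1).
\end{equation}

\emph{A small shift.}
Let $s=T^{-6}$. Set $J'_a=J_a-su_a(J_a)$ for $a\in B$, and $J'_a=J_a$
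otherwise. For large $k$ we have $sL\le1/2$. Then $t\mapsto t-su_a(t)$ is an
increasing bijection of $[0,1]$, and the density of $J'_a$ given $\cG$ is within
$2sL$ of one. Given $\cG$, the $\chi^2$-divergence of the law of $J'$ from that
of $J$ is at most
\[
 (1+4s^2L^2)^{T^8}-1=o(1),
\]
so their total variation distance is $o(1)$. Also
$|u_a(J_a)-u_a(J'_a)|\le sL^2$. Writing $\sigma'=\sigma(J')$, we obtain
\begin{align}
 \E\Av u_a(J_a)\theta_a(\sigma')
  &=\E\Av u_a(J_a)\theta_a(\sigma(J))+o(1)\notag\\
  &=\E\Av\int_0^1u_a(t)y_a(t)\,dt+o(1).\label{eq:right}
\end{align}

\emph{Comparing energies.}
We have $H_{J'}(\sigma')\le H_{J'}(z)$, while \eqref{eq:zenergy} gives
$H_J(z)\le H_J(\sigma')+2C_fRT$. Add these inequalities and use
$H_{J'}=H_J-s\sum_{a\in B}u_a(J_a)\theta_a$. This gives
\[
 \Av u_a(J_a)\theta_a(z)-\Av u_a(J_a)\theta_a(\sigma')
     \le\frac{2C_fRT}{sT^8}=\frac{2C_fR}{T}.
\]
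Together with \eqref{eq:left} and \eqref{eq:right}, this proves
\eqref{eq:tested}.

\emph{Choosing the test functions.}
For $0<h<1/2$, let
\[
 u_a(t)=\frac1h\int_t^{t+h}\psi_a(r)\one_{(h,1)}(r)\,dr .
\]
These functions vanish at $0$ and $1$ and are $(4R/h)$-Lipschitz. By
\eqref{eq:BV}, $\int_0^1|u_a-\psi_a|\le C'h$, where $C'$ depends only on $f$
and $\theta$. Hence \eqref{eq:tested} bounds the left side of
\eqref{eq:equations} by $2RC'h+o(1)$. Let $k\to\infty$ and then
$h\downarrow0$.
\end{proof}

Combining Propositions \ref{prop:quantized} and \ref{prop:equations} with
Markov's inequality, we get, for every fixed $\kappa>0$,
\begin{equation}\label{eq:nearY}
 \E\Av\Leb\{t:\dist(y_a(t),Y)\ge\kappa\}=o(1).
\end{equation}

\section{Absence of macroscopic excitations}\label{sec:gap}

\begin{proof}[Proof of Theorem \ref{thm:RS}]
Fix $\delta,\varepsilon\in(0,1)$ and $C>0$. Let $\gamma>0$ be a lower bound on
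the distances between distinct points of $Y$. Choose, in this order, $\eta>0$,
an integer $r$ and $\kappa\in(0,\gamma/4)$ such that
\begin{equation}\label{eq:constants}
 \Bigl(2+\frac{8R}{\gamma}\Bigr)\eta\le\frac{\varepsilon\delta}{16},\qquad
 r\eta>C,\qquad
 2r\kappa\le\frac\varepsilon4\Bigl(\frac\delta8\Bigr)^r .
\end{equation}

\emph{The mean is flat around most weights.}
For $a\in B$, define the $\cG$-measurable set
\[
 S_a=\{t\in(\eta,1-\eta):\ y_a(t-\eta)-y_a(t+\eta)<2\kappa\}.
\]
Suppose that $t\in(\eta,1-\eta)\setminus S_a$ and that both numbers
$y_a(t\pm\eta)$ are at distance less than $\kappa$ from $Y$. They are then
close to different points of $Y$, so they differ by at least $\gamma/2$. Since
\[
 \int_\eta^{1-\eta}\bigl(y_a(t-\eta)-y_a(t+\eta)\bigr)\,dt\le4R\eta
\]
and the integrand is nonnegative, such $t$ form a set of measure at most
$8R\eta/\gamma$. By \eqref{eq:nearY} and \eqref{eq:constants},
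\[
 \E\Av\one\{J_a\notin S_a\}\le\frac{\varepsilon\delta}{16}+o(1).
\]
With probability at least $1-\varepsilon/4-o(1)$, therefore, at most
$\delta|B|/4$ clauses in $B$ have $J_a\notin S_a$.

On the event $\Delta_\delta\le C$, choose a configuration $\hat\sigma$ attaining
the minimum in \eqref{eq:gap}, as a function of $J$ alone. The set $B$ is
uniform and independent of $J$. By Chebyshev's inequality, with conditional
probability $1-o(1)$ it contains at least $3\delta|B|/4$ clauses whose values
at $\hat\sigma$ and $\sigma(J)$ differ. Call $a\in B$ \emph{useful} if
\[
 J_a\in S_a\quad\text{and}\quad\theta_a(\hat\sigma)\ne\theta_a(\sigma(J)).
\]
Let $\mathcal E$ be the event that $\Delta_\delta\le C$ and at least
$\delta|B|/2$ clauses are useful. We have shown that
\begin{equation}\label{eq:toE}
 \Prob(\Delta_\delta\le C)\le\Prob(\mathcal E)+\frac\varepsilon4+o(1).
\end{equation}

\emph{Moving a few weights rarely changes the ground state.}
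Choose distinct clauses $a_1,\ldots,a_r\in B$ and signs $s_1,\ldots,s_r$
uniformly at random. Let $J^{(i)}$ be obtained from $J$ by adding $\eta s_j$ to
$J_{a_j}$ for all $j\le i$. Let $\mathcal D_i$ be the event that
$J_{a_j}\in S_{a_j}$ for all $j\le i$ and
\[
 \theta_{a_i}\bigl(\sigma(J^{(i)})\bigr)
      \ne\theta_{a_i}\bigl(\sigma(J^{(i-1)})\bigr).
\]
Condition on $\cG$, the chosen clauses and the signs, and write $a=a_i$. The
map $J\mapsto J^{(i-1)}$ is a translation that does not change $J_a$. It
preserves Lebesgue measure and maps $\mathcal D_i$ into the unit cube. Hence the
conditional probability of $\mathcal D_i$ is at most the conditional
probability that $J_a\in S_a$ and that adding $\eta s_i$ to $J_a$ changes
$\theta(x_a)$. This value is an integer and is monotone in $J_a$, so the latter
probability is at most
\[
 \int_{S_a}|y_a(t+\eta s_i)-y_a(t)|\,dt\le2\kappa .
\]
Consequently,
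\begin{equation}\label{eq:rarely}
 \Prob(\mathcal D_1\cup\cdots\cup\mathcal D_r)\le2r\kappa .
\end{equation}

\emph{An excitation would make it change.}
On $\mathcal E$, and for large $k$, there is conditional probability at least
$(\delta/8)^r$ that every $a_j$ is useful and
\[
 s_j\bigl(\theta_{a_j}(\hat\sigma)-\theta_{a_j}(\sigma(J))\bigr)\le-1 .
\]
In that case
$H_{J^{(r)}}(\hat\sigma)-H_{J^{(r)}}(\sigma(J))\le C-r\eta<0$. Let $i\ge1$ be
the first index for which $\sigma(J)$ does not minimize $H_{J^{(i)}}$. Only the
weight of $a_i$ changes at this step, so $\sigma(J)$ and $\sigma(J^{(i)})$ give
that clause different values. Both $\sigma(J)$ and $\sigma(J^{(i-1)})$ minimize
$H_{J^{(i-1)}}$, so almost surely they give it the same value. Thus
$\mathcal D_i$ occurs.

Comparing with \eqref{eq:rarely} gives
$\Prob(\mathcal E)(\delta/8)^r\le2r\kappa$, so
$\Prob(\mathcal E)\le\varepsilon/4$. By \eqref{eq:toE},
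$\Prob(\Delta_\delta\le C)\le\varepsilon$ once $k$ is large and $M>T_k$.
\end{proof}

\section{A glassy model in every noncyclic finite-valued language}
\label{sec:glassy}

Let $\Gamma$ be finite-valued and not cyclic. We will use it to simulate a
sparse parity check code in a random field. Such codes are known from the
replica method to have a glassy phase \cite{MontanariCodes}. Since restricting
to the core preserves all minima, we only use spins in $\Omega_0$.

\subsection{Three gadgets}
Let $0,1\in\Omega_0$ and $h$ be as in Theorem \ref{thm:known}(c). The
constructions in the next lemma are standard in the theory of valued
constraints \cite{TZ,KO}. We include proofs in the form needed here.

\begin{lemma}\label{lem:gadgets}
The following objects exist.
\begin{enumerate}
\item[(a)] A Hamiltonian $P$ over $\Gamma_0$ with integer weights and with spins
indexed by $\Omega_0$, whose minimizers $e:\Omega_0\to\Omega_0$ are exactly the
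bijections that preserve every clause of $\Gamma_0$.
\item[(b)] For every nonempty $X\subseteq\{0,1\}^j$, a Hamiltonian over
$\Gamma_c$ with integer weights whose set of minimizers has projection $X$ on
the first $j$ spins.
\item[(c)] A unary clause $u\in\Gamma_c$ with $u(0)\ne u(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $e:\Omega_0\to\Omega_0$, let $v(e)$ be the vector of values
$\theta(e(x))$, indexed by all $\theta\in\Gamma_0$ and all arguments $x$.
Suppose that $\sum_e\omega(e)v(e)\le v(\mathrm{id})$ coordinatewise for a
probability measure $\omega$. Then $\omega$ is a fractional polymorphism of the
core, so every $e\in\supp\omega$ is a bijection, and $v(e)$ is a rearrangement
of $v(\mathrm{id})$. Summing the coordinates shows that the inequality is an
equality. Strict convexity of the Euclidean ball then gives
$v(e)=v(\mathrm{id})$ on $\supp\omega$.

Thus $v(\mathrm{id})$ is a vertex of the polyhedron obtained by adding the
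nonnegative orthant to the convex hull of the $v(e)$. It is therefore the unique
minimizer of a linear form with positive integer coefficients, and this form
defines $P$. A map $e$ with $v(e)=v(\mathrm{id})$ is a bijection, by the first
step applied to the point mass at $e$.

(b) The nonempty relations obtained in this way are closed under projection,
and under intersection when it is nonempty. They include inequality on
$\{0,1\}$, given by $h$, and the two constants, given by $h(x,1)$ and $h(x,0)$.
A large multiple of $h$ forces a new spin $\bar x$ to be the negation of $x$.
The function $h(x,x')+h(\bar x,\bar x')$ then takes one value when $x\ne x'$
and one larger value when $x=x'$. Its sum over the edges of a triangle is
minimized exactly when the three spins are not all equal. This relation and the
constants define every Boolean relation \cite{Schaefer}.

(c) Otherwise, changing one argument of any clause from $1$ to $0$ would never
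change its value. The map that sends $1$ to $0$ and fixes everything else would
preserve all clauses, which is impossible in a core.
\end{proof}

Exchanging the names of $0$ and $1$ if necessary, assume that
$w=u(1)-u(0)\ge1$.

\subsection{The construction}
Write $|x|$ for the Hamming weight of $x\in\mathbb F_2^m$. We use expander codes
\cite{SipserSpielman}. There is $\alpha>0$ and, for infinitely many $m$, a
matrix $\mathsf A$ over $\mathbb F_2$ with $m$ columns, at most $m/2$ rows and
uniformly bounded row weights, such that
\begin{equation}\label{eq:expansion}
 |\mathsf Ax|\ge|x|\qquad\text{whenever }|x|\le\alpha m .
\end{equation}
A random biregular matrix with large constant degrees has this property with
high probability.

\begin{proof}[Proof of Theorem \ref{thm:RSB}]
Fix $0<\varepsilon<\min(\alpha/4,1/48)$.

\emph{The model.}
Take spins $x_i,\bar x_i$ for $i\le m$. Use Lemma \ref{lem:gadgets}(b), with
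separate auxiliary spins, for each constraint
$(x_i,\bar x_i)\in\{(0,1),(1,0)\}$ and for each equation of $\mathsf Ax=0$.
Let $H^{\rm code}$ be the sum of these gadgets, and put
$U=H^{\rm code}-\min H^{\rm code}$. Then $U$ is at least the number of violated
constraints, and every $x\in\ker\mathsf A$ extends to a configuration with
$U=0$. For a configuration $\sigma$, let $x(\sigma)\in\mathbb F_2^m$ list the
spins $x_i$, with values outside $\{0,1\}$ replaced by $0$.

For $s\in\mathbb F_2^m$, define the field
\[
 F_s=\sum_{i:s_i=0}u(x_i)+\sum_{i:s_i=1}u(\bar x_i).
\]
By construction,
\begin{equation}\label{eq:decode}
 |\mathsf Ax(\sigma)|\le U(\sigma),\qquad
 \bigl|F_s(\sigma)-mu(0)-w|x(\sigma)+s|\bigr|\le2R\,U(\sigma).
\end{equation}
Replace every constant $c\in\Omega_0$ appearing in a clause of $\Gamma_c$ by a
new spin $e_c$, shared by all clauses. For large integers $\Lambda$ and
$\Lambda'$, chosen below in this order and independently of $m$, let
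\[
 \bar H^s=\Lambda H^{\rm code}+F_s+\Lambda'mP(e).
\]
This is a sum of $O(m)$ clauses of $\Gamma$ with unit weights. Replace each of
them by $t$ copies with independent random weights, and call the result
$H^s_J$. It is a model with $H_0=0$, $N\ge2m$ and $M=O(m)$. We use the same
weights for all $s$.

Let $\mu$ be the mean weight. If the constant $t$ is large enough, the law of
large numbers shows that, with probability tending to one as $m\to\infty$,
\begin{equation}\label{eq:good}
 \max_{s,\sigma}\bigl|(t\mu)^{-1}H^s_J(\sigma)-\bar H^s(\sigma)\bigr|
      \le\varepsilon m .
\end{equation}
Fix $J$ satisfying \eqref{eq:good}, and let $s$ be uniform.

\emph{The ground state follows the field.}
A ground state of $H_J^s$ minimizes $\bar H^s$ within $2\varepsilon m$. If
$\Lambda'$ is large, its spins $e$ must minimize $P$. By Lemma
\ref{lem:gadgets}(a), applying $e^{-1}$ to all spins does not change any clause
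value. We may thus choose a ground state $\sigma^s$ with $e=\mathrm{id}$.
Comparing it with the codeword nearest to $s$ and using \eqref{eq:decode}, we
get
\[
 (\Lambda-2R)\,U(\sigma^s)+w|x(\sigma^s)+s|
      \le w\dist(s,\ker\mathsf A)+2\varepsilon m .
\]
For large $\Lambda$ this gives $U(\sigma^s)\le\varepsilon m$. The code has
dimension at least $m/2$. The codeword that agrees with $s$ on a fixed
information set differs from it in each other coordinate with probability
$1/2$. Hence $\E_s\dist(s,\ker\mathsf A)\le m/4$, and
\begin{equation}\label{eq:follows}
 \E_s|x(\sigma^s)+s|\le\frac m4+2\varepsilon m .
\end{equation}

\emph{It can only do so by jumping between clusters.}
Let $X=\{x:|\mathsf Ax|\le\varepsilon m\}$, which contains every $x(\sigma^s)$.
By \eqref{eq:expansion}, two points of $X$ are at distance at most
$2\varepsilon m$ or more than $\alpha m$. Since $4\varepsilon<\alpha$, the first
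alternative is an equivalence relation. Fix a representative of each class, and
let $c(s)$ represent the class of $x(\sigma^s)$. By \eqref{eq:follows},
$\E_s|c(s)+s|\le m/3$.

Let $s^i$ be $s$ with coordinate $i$ flipped. If $c(s)=c(s^i)$, then exactly one
of $s$ and $s^i$ differs from this vector at $i$. Therefore
\[
 \frac12\sum_{i=1}^m\Prob_s\bigl(c(s)=c(s^i)\bigr)
     \le\E_s|c(s)+s|\le\frac m3 .
\]
For a uniform index $i$, we thus have $c(s)\ne c(s^i)$ with probability at
least $1/3$.

On this event, $x(\sigma^s)$ and $x(\sigma^{s^i})$ differ in more than
$\alpha m$ coordinates. At most $2\varepsilon m$ pairs $(x_j,\bar x_j)$ violate
their constraint in one of the two configurations. Hence at least $t\alpha m/2$
field clauses of $H_J^s$ take different values on them. This number is at least
$\delta M$ for a constant $\delta>0$.

Let $W_i$ be the sum of the $t$ weights of the $i$th field clause. Then
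$|H_J^s-H_J^{s^i}|\le2RW_i$, so
\[
 H_J^s(\sigma^{s^i})-\min H_J^s\le4RW_i .
\]
By Markov's inequality, $\Prob(W_i>6t\mu)\le1/6$. Averaging over $J$, $s$ and
$i$, the probability that $\Delta_\delta\le24Rt\mu$ is at least
$1/3-1/6-o(1)$ as $m\to\infty$. For each large $m$, some fixed $s$ gives
probability at least $1/7$.
\end{proof}

\section{Proof of hardness at positive temperature}\label{sec:positive}

We now use the setting of Section \ref{sec:positivestatement}. Let $\zeta$ be
the law of $R_{1,2}$ and let $q_*=\max\supp\zeta$.

\subsection{Clusters}
We need the following consequences of \eqref{eq:GG}. They come from
\cite{Ultra,HEPS} and are stated in this form in \cite[Sections 4.1 and
4.2]{PMP}. Overlaps are nonnegative. Choose $0<t_1<\cdots<t_r<q_*$ such that
each of the intervals $[0,t_1),\ldots,[t_r,q_*]$ has positive $\zeta$-mass.
These thresholds divide the support of $G$ into nested clusters. Ranking the
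children of each cluster by mass labels the smallest clusters by
$\alpha\in\N^r$. Let $V_\alpha$ be the mass of cluster $\alpha$, let $G_\alpha$
be $G$ conditioned on it, and let $b_\alpha$ be the mean of $G_\alpha$. Then
\begin{equation}\label{eq:clusters}
 \|b_\alpha\|_2^2\ge t_r,\qquad
 \int\|m-b_\alpha\|_2^2\,G_\alpha(dm)\le q_*-t_r .
\end{equation}
The weights $(V_\alpha)$ form a Ruelle probability cascade with parameters in
$(0,1)$. They are independent of the array $(b_\alpha(v_i))_{\alpha,i}$, and
the law of this array is invariant under automorphisms of the tree.

\subsection{A gadget with two phases}

\begin{lemma}\label{lem:twophases}
Under the assumptions of Theorem \ref{thm:positive}, there are $p\ne q$ in
$[-1,1]$ with the following property. For every $k\ge1$ and $\varepsilon>0$,
some Hamiltonian over $\Gamma$ has $2k$ distinct spins whose Gibbs marginal is
within $\varepsilon$, in total variation, of
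\[
 \nu_{p,q}^k=\tfrac12\,\mu_p^{\otimes k}\otimes\mu_q^{\otimes k}
            +\tfrac12\,\mu_q^{\otimes k}\otimes\mu_p^{\otimes k}.
\]
\end{lemma}

\begin{proof}
Fix $t_1$ strictly between $\min\supp\zeta$ and $q_*$, and let
$c_0=\frac12\sqrt{q_*-t_1}$. It suffices to find, for each $k$ and
$\varepsilon$, a suitable pair with $|p-q|\ge c_0$. Indeed, a limit point of
these pairs as $k\to\infty$ and $\varepsilon\to0$ works for all $k$ and
$\varepsilon$.

Partition $[-1,1]$ into $n_\rho$ intervals of length at most $\rho\le c_0/4$.
Call two of them \emph{far} if their distance is at least $c_0$. Put
$\lambda=c_0^2/(3n_\rho^2)$, and choose
\[
 0<\eta<\min\{\rho,\ 2c_0^2,\ (\lambda\rho/2)^2\}.
\]
Use the thresholds $t_1$ and $t_2=q_*-\eta$. If $\zeta([t_1,t_2))=0$, they
define the same clusters, and we keep only $t_2$. Let $V_j$, $G_j$ and $b_j$
refer to the heaviest terminal cluster under the $j$th child of the root. For
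$j\ne j'$ we have $\int b_jb_{j'}\le t_1$, so by \eqref{eq:clusters},
\begin{equation}\label{eq:separated}
 \|b_j-b_{j'}\|_2^2\ge2(t_2-t_1)\ge4c_0^2 .
\end{equation}

Fix a realization of $G$. Along a subsequence, each indicator $\one_I(b_j)$
converges weakly in $L^2$ to a function $\varphi_I$. Letting $j'\to\infty$ and
then $j\to\infty$ along it,
\[
 \Leb(b_j\in I,\ b_{j'}\in I')\longrightarrow\int\varphi_I\varphi_{I'} .
\]
The limit is symmetric in $I$ and $I'$. By \eqref{eq:separated}, its sum over
far pairs is at least $(4c_0^2-(c_0+2\rho)^2)/4>c_0^2/3$. Hence there are far
intervals $I,I'$ and indices $j\ne j'$ with
\begin{equation}\label{eq:bothsigns}
 \Leb(b_j\in I,\ b_{j'}\in I')>\lambda,\qquad
 \Leb(b_j\in I',\ b_{j'}\in I)>\lambda .
\end{equation}
There are countably many choices, so \eqref{eq:bothsigns} has positive
probability for some deterministic $I,I',j,j'$. By the law of large numbers,
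this event is determined by the array $(b_\alpha(v_i))$. By its invariance we
may take $(j,j')=(1,2)$. The Poisson construction of the cascade
\cite[Chapter 2]{SKbook} gives positive probability to
$\min(V_1,V_2)>1/2-\eta$. By independence, the two events occur together with
positive probability.

By \eqref{eq:clusters}, for $j=1,2$ the set of $v$ with
$\int|m(v)-b_j(v)|\,G_j(dm)>\rho$ has measure at most
$\sqrt\eta/\rho<\lambda/2$. With positive probability, therefore,
$v_1,\ldots,v_k$ lie in the first set of \eqref{eq:bothsigns},
$v_{k+1},\ldots,v_{2k}$ lie in the second, and all of them avoid these two
exceptional sets. Fix $p\in I$ and $q\in I'$. The marginal
\eqref{eq:marginal} on these $2k$ sites is then within $2k\rho+2\eta$ of
$\nu_{p,q}^k$. For small $\rho$ this is less than $\varepsilon$. The open ball
of radius $\varepsilon$ has positive probability in the limit, so it has
positive probability for some finite $N$.
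\end{proof}

The two phases of this gadget move the two groups of spins in opposite
directions. This is what distinguishes it from a ferromagnet, and it allows
the reduction from max-cut used in \cite{Sly,SS}.

\begin{proof}[Proof of Theorem \ref{thm:positive}]
As a $2\times2$ matrix, $\nu^1_{p,q}$ is invertible. Lemma \ref{lem:twophases}
with $k=1$ thus gives a Hamiltonian with two spins whose marginal $\mathsf B$
is invertible. All entries of $\mathsf B$ are positive because the clauses are
finite. The vectors $P=\mathsf B^{\mathsf T}\mu_p$ and
$Q=\mathsf B^{\mathsf T}\mu_q$ are positive and linearly independent, so
\[
 \vartheta=\log\frac{(P\cdot P)(Q\cdot Q)}{(P\cdot Q)^2}\in(0,\infty).
\]

Take a gadget from Lemma \ref{lem:twophases} with $k=3L$. Identify each of its
$2k$ distinguished spins with the first spin of a separate copy of the
$\mathsf B$ gadget, and call the second spin of that copy a port. Sum the
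Boltzmann weight over all spins except the ports. If $\varepsilon$ is small
enough, the result is, up to a normalizing constant, within a factor of two of
\[
 P^{\otimes k}\otimes Q^{\otimes k}+Q^{\otimes k}\otimes P^{\otimes k}
\]
at every configuration of the ports. We call the two summands the phases.

Given a cubic graph on $n$ vertices, place a copy of this gadget at each vertex.
For each edge, identify $L$ ports from the first group at one endpoint with $L$
ports from the second group at the other, and do the same with the endpoints
exchanged. Each port is used once. This produces a Hamiltonian $H$ over
$\Gamma$ on $O(n)$ spins. Given the phases, an edge contributes
$(P\cdot Q)^{2L}$ if the phases at its endpoints agree, and
$((P\cdot P)(Q\cdot Q))^L$ if they differ. Summing over the $2^n$ choices of
phases gives
\[
 \bigl|\log Z(H)-c_1n-L\vartheta\,\mathrm{MaxCut}\bigr|\le n\log4,
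\]
where $c_1$ depends only on the gadget.

There is $\varepsilon_0>0$ such that approximating the maximum cut of a cubic
graph within $\varepsilon_0n$ is NP-hard \cite{BermanKarpinski}. Choose $L$ with
$\log4<\varepsilon_0L\vartheta/2$. The gadget is now fixed, and the constants
$c_1$ and $\vartheta$ are needed only to a fixed precision. For small enough
$c>0$, an approximation of $\log Z(H)$ within $cN$ gives the maximum cut within
$\varepsilon_0n$.
\end{proof}

\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}

\bibitem{AC} M. Aizenman and P. Contucci. On the stability of the quenched
state in mean-field spin-glass models. \emph{J. Statist. Phys.} \textbf{92}
(1998), 765--783.

\bibitem{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness
on first-order phase transitions. \emph{Comm. Math. Phys.} \textbf{130} (1990),
489--528.

\bibitem{Aldous} D. Aldous. The $\zeta(2)$ limit in the random assignment
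problem. \emph{Random Structures Algorithms} \textbf{18} (2001), 381--418.

\bibitem{BK} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and
the constraint satisfaction problem. \emph{Log. Methods Comput. Sci.}
\textbf{8} (2012), no.~1.

\bibitem{BermanKarpinski} P. Berman and M. Karpinski. On some tighter
inapproximability results. In \emph{Proc. ICALP} (1999), 200--209.

\bibitem{BR} J. Brown-Cohen and P. Raghavendra. Correlation decay and
tractability of CSPs. In \emph{Proc. ICALP} (2016).

\bibitem{Bulatov} A. Bulatov. A dichotomy theorem for nonuniform CSPs. In
\emph{Proc. FOCS} (2017), 319--330.

\bibitem{Chatterjee} S. Chatterjee. Absence of replica symmetry breaking in the
random field Ising model. \emph{Comm. Math. Phys.} \textbf{337} (2015), 93--102.

\bibitem{FA} Y. Fu and P. W. Anderson. Application of statistical mechanics to
NP-complete problems in combinatorial optimisation. \emph{J. Phys. A}
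\textbf{19} (1986), 1605--1620.

\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda.
Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness
region. \emph{J. ACM} \textbf{62} (2015), no.~6.

\bibitem{Gamarnik} D. Gamarnik. The overlap gap property: a topological barrier
to optimizing over random structures. \emph{Proc. Natl. Acad. Sci. USA}
\textbf{118} (2021), no.~41.

\bibitem{KKR} V. Kolmogorov, A. Krokhin and M. Rol\'inek. The complexity of
general-valued CSPs. \emph{SIAM J. Comput.} \textbf{46} (2017), 1087--1110.

\bibitem{KTZ} V. Kolmogorov, J. Thapper and S. \v{Z}ivn\'y. The power of linear
programming for general-valued CSPs. \emph{SIAM J. Comput.} \textbf{44} (2015),
1--36.

\bibitem{KO} M. Kozik and J. Ochremiak. Algebraic properties of valued
constraint satisfaction problem. In \emph{Proc. ICALP} (2015), 846--858.

\bibitem{KM} F. Krzakala and O. C. Martin. Spin and link overlaps in
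three-dimensional spin glasses. \emph{Phys. Rev. Lett.} \textbf{85} (2000),
3013--3016.

\bibitem{KRZ} F. Krzakala, F. Ricci-Tersenghi and L. Zdeborov\'a. Elusive
spin-glass phase in the random field Ising model. \emph{Phys. Rev. Lett.}
\textbf{104} (2010), 207208.

\bibitem{KS} G. Kun and M. Szegedy. A new line of attack on the dichotomy
conjecture. \emph{European J. Combin.} \textbf{52} (2016), 338--367.

\bibitem{MP1} M. M\'ezard and G. Parisi. The Bethe lattice spin glass
revisited. \emph{Eur. Phys. J. B} \textbf{20} (2001), 217--233.

\bibitem{MPzero} M. M\'ezard and G. Parisi. The cavity method at zero
temperature. \emph{J. Statist. Phys.} \textbf{111} (2003), 1--34.

\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro. \emph{Spin Glass
Theory and Beyond}. World Scientific (1987).

\bibitem{MZKST} R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman and
L. Troyansky. Determining computational complexity from characteristic `phase
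transitions'. \emph{Nature} \textbf{400} (1999), 133--137.

\bibitem{MontanariCodes} A. Montanari. The glassy phase of Gallager codes.
\emph{Eur. Phys. J. B} \textbf{23} (2001), 121--136.

\bibitem{MontanariPin} A. Montanari. Estimating random variables from random
sparse observations. \emph{Eur. Trans. Telecommun.} \textbf{19} (2008),
385--403.

\bibitem{OAI} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses.
Preprint (2026).

\bibitem{Ultra} D. Panchenko. The Parisi ultrametricity conjecture.
\emph{Ann. of Math.} \textbf{177} (2013), 383--393.

\bibitem{SKbook} D. Panchenko. \emph{The Sherrington-Kirkpatrick Model}.
Springer (2013).

\bibitem{HEPS} D. Panchenko. Hierarchical exchangeability of pure states in
mean field spin glass models. \emph{Probab. Theory Relat. Fields} \textbf{161}
(2015), 619--650.

\bibitem{PMP} D. Panchenko. The M\'ezard--Parisi formula. arXiv:2610.39545
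(2026).

\bibitem{PFdS} D. Panchenko. The M\'ezard--Parisi ansatz via the Franz--De
Sanctis identities. arXiv:2612.20232 (2026).

\bibitem{RT} F. Ricci-Tersenghi. Being glassy without being hard to solve.
\emph{Science} \textbf{330} (2010), 1639--1640.

\bibitem{Schaefer} T. J. Schaefer. The complexity of satisfiability problems.
In \emph{Proc. STOC} (1978), 216--226.

\bibitem{SipserSpielman} M. Sipser and D. A. Spielman. Expander codes.
\emph{IEEE Trans. Inform. Theory} \textbf{42} (1996), 1710--1722.

\bibitem{Sly} A. Sly. Computational transition at the uniqueness threshold. In
\emph{Proc. FOCS} (2010), 287--296.

\bibitem{SS} A. Sly and N. Sun. Counting in two-spin models on $d$-regular
graphs. \emph{Ann. Probab.} \textbf{42} (2014), 2383--2416.

\bibitem{TZ} J. Thapper and S. \v{Z}ivn\'y. The complexity of finite-valued
CSPs. \emph{J. ACM} \textbf{63} (2016), no.~4.

\bibitem{Wastlund} J. W\"astlund. The mean field traveling salesman and related
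problems. \emph{Acta Math.} \textbf{204} (2010), 91--150.

\bibitem{Zhuk} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}
\textbf{67} (2020), no.~5.

\end{thebibliography}
\end{document}
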